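\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MK}{\mathrm{MK}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\VD}{\mathrm{VD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1.}}

\title{On Uniform Split Awareness of Graph-Informed Distance Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-informed versions of the Mirkin, variation of information and van Dongen distances are known to order two prespecified splits correctly in dense stochastic block models. In applications, however, the graph is often sparse and the partitions are computed from it. We approximate all three distances simultaneously over all pairs of partitions, with any number of blocks, in any random graph with independent edges, $N$ vertices and large mean degree $\nu$. The Mirkin and van Dongen errors have the optimal order $\nu^{-1/2}$. Variation of information carries an explicit fragmentation bias, whose largest value against a coarse reference partition in a block model is asymptotically $2\log N/\nu$. We deduce that inter-community and intra-community split awareness hold for data-dependent splits whenever $\nu\to\infty$. We then find, in both settings, the exact threshold above which every split of the better connected group is ranked farther than every size-matched split of the other group. The threshold is given by a Chernoff information and is common to the three distances.
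\end{abstract}

\noindent\textbf{Keywords:} Chernoff information; graph partition; Mirkin distance; sparse stochastic block model; van Dongen metric; variation of information

\section{Introduction}
Distances between partitions are used to score community detection algorithms \citep{poulin} and to summarize posterior distributions over clusterings \citep{wade}. For network data, the partitions in both tasks depend on the observed edges and may have many blocks. If the distance depends on those edges too, a guarantee for partitions chosen in advance does not apply. One needs a guarantee that holds for all partitions at once.

The Rand index \citep{rand}, the metric of \citet{dongen} and the variation of information \citep{meila} use vertex labels only. \citet{poulin} brought in the graph by classifying its edges as internal or cut, and \citet{dewolfe} used induced edge clusterings for overlapping communities. The closest work is that of \citet{bsm}, who built metrics from marked edge partitions and proved that they are split aware: the more disruptive of two splits is asymptotically the farther one. Their Theorems 4 and 5 treat two prespecified binary splits into pieces of linear size, with constant edge probabilities. A separate literature gives uniform approximations of clustering objectives, including block model likelihoods \citep{bickel,choi}, linear objectives \citep{guedon} and modularity \citep{ms20,ms21}. These results do not cover the entropy of an edge partition with arbitrarily many classes, and they do not order splits whose effect is smaller than the approximation error.

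This paper strengthens the two split awareness theorems of \citet{bsm} in three steps. We first prove a uniform approximation theorem and show that its error terms are optimal. The Mirkin and van Dongen parts follow from a cut-norm argument of a familiar kind; the main work concerns variation of information. We next extend the limits of \citet{bsm} to every diverging mean degree and to data-dependent splits, and weaken their side conditions. Finally, we determine exact thresholds for awareness over splits of all sizes, from a single vertex upwards. In the intra-community setting this covers multiway splits, sparse and dense graphs, and vanishing density gaps.

\section{Uniform approximation of graph-informed metrics}\label{sec:uniform}
Let $V$ have $N$ vertices, and let $G$ contain each pair $uv$ independently with probability $w_{uv}$. Write $a_{uv}$ for the edge indicators, $m$ for the number of edges, and
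\[
M=\sum_{u<v}w_{uv},\qquad \nu=2M/N,\qquad K=N\nu^{-1}\max_{u<v}w_{uv}\ge1 .
\]
Thus $\nu$ is the mean degree and $K$ measures heterogeneity. Let $\Pi(V)$ be the set of partitions of $V$, and $\Pi_G(V)$ the set of contiguous ones, whose blocks all induce connected subgraphs. A partition $P=\{P_1,\ldots,P_k\}$ gives a pair the label $i$ if both its ends lie in $P_i$, and the label $0$ otherwise. An extra marker $\star$ always has label $0$.

\begin{definition}[Weighted graph-informed distances]
Let $x$ assign non-negative weights to pairs and weight one to $\star$, with total weight $\tau_x$. Draw an element with probability proportional to its weight, let $X$ and $Y$ be its labels under $P$ and $Q$, and put $\pi_{ij}=\Pr(X=i,Y=j)$. With $H$ denoting entropy, define
\begin{gather*}
d_x^{\MK}(P,Q)=\sum_{i\ge1}\pi_{i0}+\sum_{j\ge1}\pi_{0j},\qquad
d_x^{\VI}(P,Q)=H(X\mid Y)+H(Y\mid X),\\
d_x^{\VD}(P,Q)=2-\sum_i\max_j\pi_{ij}-\sum_j\max_i\pi_{ij}.
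\end{gather*}
\end{definition}

For $x=a$ we write $d_G$. These are the three distances of \citet{bsm}, except that the Mirkin distance is divided by $m+1$, which affects no ordering. The choice $x=w$ gives deterministic population distances $d_w$.

\begin{definition}[Fragmentation index]
For $P\in\Pi(V)$, let
\[
\Lambda(P)=\frac1{m+1}\sum_i(|P_i|-1)\log\frac{N}{|P_i|}.
\]
\end{definition}

Apart from $m$, this index uses only the block sizes. If $P$ has $k$ blocks, then $\Lambda(P)\le N\log k/(m+1)$.

\begin{theorem}[Uniform approximation]\label{thm:uniform}
Let $\eps=\nu^{-1/2}\log(\ee K)$. There are absolute constants $C$ and $\nu_0$ such that, if $\nu\ge\nu_0$, then with probability at least $1-CN^{-2}$ the following hold simultaneously for all $P,Q\in\Pi(V)$.

\noindent(i) For the Mirkin and van Dongen distances, $|d_G(P,Q)-d_w(P,Q)|\le C\nu^{-1/2}$.

\noindent(ii) For variation of information,
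\[
-C\eps\le d_G^{\VI}(P,Q)-d_w^{\VI}(P,Q)\le\Lambda(Q)+\Lambda(P)+C\eps .
\]

\noindent(iii) If every block of $Q$ with fewer than $N/2$ vertices is connected, in particular if $Q\in\Pi_G(V)$, then
\[
d_G^{\VI}(P,Q)-d_w^{\VI}(P,Q)\ge\Lambda(Q)-\Lambda(P)-C\eps .
\]
\end{theorem}

\begin{remark}
If $A$ has a bounded number of blocks, then (ii) and (iii) give
\[
d_G^{\VI}(A,B)=d_w^{\VI}(A,B)+\Lambda(B)+O(\eps)\qquad\text{uniformly over }B\in\Pi_G(V).
\]
The bias arises because a connected block contains a spanning tree, even when its expected number of edges is nearly zero. Spanning trees have a related effect on modularity \citep{ppr}. The expansion shows that they account for the whole bias, up to $O(\eps)$.
\end{remark}

\noindent\textit{Examples.}
The quantity $K$ is bounded in block models with comparable edge probabilities, with or without bounded degree corrections. It has order $k$ for $k$ equal communities with no edges between them. Since $K\le N^2$ always, $\nu/\log^2N\to\infty$ makes all three approximations uniformly consistent in every model with independent edges.

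Below, \emph{with high probability} means with probability tending to one.

\begin{theorem}[Optimality of the error terms]\label{thm:sharp}
Let $\nu\to\infty$.

\noindent(i) If $\max w_{uv}/\min w_{uv}$ and the number of blocks of $A$ are bounded, then with high probability
\[
\max_{B\in\Pi_G(V)}|d_G^{\VI}(A,B)-d_w^{\VI}(A,B)|=\{2+o(1)\}\frac{\log N}{\nu}+O(\nu^{-1/2}).
\]
Hence this maximum tends to zero in probability if and only if $\nu/\log N\to\infty$.

\noindent(ii) Let $V$ consist of $k=k_N\ge1$ groups of a common size divisible by four, with $w_{uv}=p\le1/2$ within groups and $w_{uv}=0$ between them, so that $K\sim k$. With high probability, for each distance there are $P,Q\in\Pi(V)$ with $\Lambda(P)+\Lambda(Q)=o(\eps)$ such that $|d_G(P,Q)-d_w(P,Q)|$ is at least $c\nu^{-1/2}$ for $\MK$ and $\VD$, and at least $c\eps$ for $\VI$. Here $c>0$ is absolute.
\end{theorem}

\section{Uniform graph-aware properties of graph-informed metrics}\label{sec:aware}
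We first express the distance to a refinement through its edge profile, and then study the inter-community and intra-community settings in turn.

\subsection{Local refinement scores}
Suppose $B$ arises from $A$ by splitting one block into $k$ pieces. Let $z_1,\ldots,z_k$ be the $x$-weights inside the pieces, $z_0$ the weight between the pieces, and $\eta\ge1$ the weight of label $0$ under $A$. For a non-negative vector $z$, put
\[
\Psi(z)=\sum_iz_i\log\frac{\sum_jz_j}{z_i},\qquad \Phi(z)=\sum_iz_i-\max_iz_i .
\]
In the table $(\tau_x\pi_{ij})$, the row of the split block has entries $z=(z_0,\ldots,z_k)$ and column $0$ has entries $(z_0,\eta)$. Every other row or column has at most one non-zero entry. Therefore
\begin{equation}\label{eq:score}
\tau_xd_x^{\MK}(A,B)=z_0,\quad
\tau_xd_x^{\VI}(A,B)=\Psi(z)+\Psi(z_0,\eta),\quad
\tau_xd_x^{\VD}(A,B)=\Phi(z)+\Phi(z_0,\eta).
\end{equation}
For $k=2$ these are the scores found by \citet{bsm}. Both $\Psi$ and $\Phi$ are homogeneous of degree one and non-decreasing in every coordinate, and $\partial\Psi/\partial z_i=\log(\sum_jz_j/z_i)$.

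\subsection{Inter-community split awareness}
Let $V$ be the disjoint union of $g_1,g_2,g_3$, with $|g_i|/N\to\lambda_i>0$. The edge probability is $\rho p_i$ inside $g_i$ and $\rho q_{ij}$ between $g_i$ and $g_j$. Here $p_i,q_{ij}\in(0,1)$ are fixed, while $\rho\in(0,1]$ may depend on $N$, with $N\rho\to\infty$. Put $A=\{V\}$ and $B_S=\{S,V\setminus S\}$. Let $\mu^{(j)}=(\mu_0^{(j)},\mu_1^{(j)},\mu_2^{(j)})$ list the limiting fractions of $M$ lying between $g_j$ and its complement, inside $g_j$, and inside its complement.

In the \emph{equal-sized case}, $|g_i|=n$ and $p_i=p$ for all $i$. Vertices of $g_1$ and $g_3$ then have mean degrees asymptotic to $n\rho\alpha_1$ and $n\rho\alpha_3$, where $\alpha_1=p+q_{12}+q_{13}$ and $\alpha_3=p+q_{23}+q_{13}$. When $q_{12}>q_{23}$, write
\[
I_j(z)=z\log(z/\alpha_j)-z+\alpha_j,\qquad
\ell=\frac{\alpha_1-\alpha_3}{\log(\alpha_1/\alpha_3)},\qquad
J_{\mathrm{inter}}=I_1(\ell)=I_3(\ell).
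\]
This is the Chernoff information between two Poisson laws, the one-dimensional case of the divergence that governs exact recovery in \citet{abbe}.

\begin{theorem}[Uniform inter-community split awareness]\label{thm:inter}
\mbox{}

\noindent(i) Let $\hat g_j\subseteq V$ depend arbitrarily on $G$, with $|\hat g_j\triangle g_j|=o(N)$ almost surely. Then, almost surely,
\[
d_G^{\MK}(A,B_{\hat g_j})\to\mu_0^{(j)},\qquad
d_G^{\VI}(A,B_{\hat g_j})\to H(\mu^{(j)}),\qquad
d_G^{\VD}(A,B_{\hat g_j})\to1-\max_i\mu_i^{(j)} .
\]
For the next two parts, take the equal-sized case with $q_{12}>q_{23}$ and $p>q_{13}$.

\noindent(ii) If $\liminf n\rho J_{\mathrm{inter}}/\log n>1$, then with high probability $d_G(A,B_S)>d_G(A,B_T)$ for all three distances and all $S\subseteq g_1$, $T\subseteq g_3$ with $|S|=|T|\ge1$.

\noindent(iii) If $\limsup n\rho J_{\mathrm{inter}}/\log n<1$, then with high probability some such pair satisfies $d_G(A,B_S)<d_G(A,B_T)$ for all three distances.
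\end{theorem}

Taking $\rho=1$ and $\hat g_j=g_j$ in (i) recovers the limits in Theorem 4 of \citet{bsm}. Their conditions for a positive difference therefore remain sufficient for estimated communities at any diverging degree. Parts (ii) and (iii) identify when the comparison extends from whole groups to all their subsets, whether or not the resulting partitions are contiguous.

\begin{corollary}[Equal-sized inter-community case]\label{cor:inter}
In the equal-sized case of Theorem~\ref{thm:inter}(i), the limit of $d_G(A,B_{\hat g_1})-d_G(A,B_{\hat g_3})$ has the sign of $q_{12}-q_{23}$ for $\MK$, and the sign of $(p-q_{13})(q_{12}-q_{23})$ for $\VI$ and $\VD$.
\end{corollary}

\begin{remark}
Corollary 1 of \citet{bsm} requires $p-q_{13}>q_{12}-q_{23}>0$. Given $q_{12}>q_{23}$, the weaker inequality $p>q_{13}$ is necessary and sufficient for all three limits to be positive.
\end{remark}

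\subsection{Intra-community split awareness}
Let $V$ be the disjoint union of $L$ and $R$, each of size $n$, and let $A=\{L,R\}$. The edge probabilities are $p_1$ inside $L$, $p_2$ inside $R$ and $q$ between them. They may depend on $n$, subject to
\begin{equation}\label{eq:model}
\delta p_1\le p_2<p_1\le1-\delta,\qquad \delta p_1\le q\le p_1/\delta,
\end{equation}
for a fixed, arbitrarily small $\delta\in(0,1/2)$. Let $D(\cdot\|\cdot)$ be the Bernoulli Kullback--Leibler divergence. Define $p_*\in(p_2,p_1)$ and the Chernoff information $J$ by
\[
J=D(p_*\|p_1)=D(p_*\|p_2).
\]

\begin{definition}[Matched refinements]
A matched pair consists of $B_1=\{S_1,\ldots,S_k,R\}$ and $B_2=\{L,T_1,\ldots,T_k\}$ in $\Pi(V)$, where $k\ge2$, $|S_i|=|T_i|=s_i$ and $s_1\ge\cdots\ge s_k$. Every matched pair is admissible for $\MK$. It is admissible for $\VI$ if all the $S_i$ are connected or if $k\le1/\delta$, and for $\VD$ if $s_1\ge\delta n$.
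\end{definition}

All matched binary splits are admissible for all three distances. All contiguous matched pairs, however many blocks they have, are admissible for $\MK$ and $\VI$.

\begin{theorem}[Uniform intra-community split awareness]\label{thm:intra}
Assume \eqref{eq:model}, and let $d_G$ be any of the three distances.

\noindent(i) There are $C,c>0$ depending only on $\delta$ such that, if $n(p_1-p_2)^2/p_1\ge C$, then with probability at least $1-Cn^{-2}$ every admissible pair with $s_1\le(1-\delta)n$ satisfies
\[
d_G(A,B_1)-d_G(A,B_2)\ge c\,(p_1-p_2)/p_1 .
\]

\noindent(ii) If $\liminf nJ/\log n>1$, then with high probability $d_G(A,B_1)>d_G(A,B_2)$ for every admissible pair.

\noindent(iii) If $np_1\to\infty$ and $\limsup nJ/\log n<1$, then with high probability some matched pair with $k=2$ satisfies $d_G(A,B_1)<d_G(A,B_2)$. If also $\liminf np_2/\log n>1$, then $A$, $B_1$ and $B_2$ can all be taken contiguous.
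\end{theorem}

Part (i) applies even at bounded mean degree. It holds for $\VI$ in the range where uniform convergence fails, because matched refinements have the same fragmentation index. Part (ii) reaches splits whose distances from $A$ are far below the error in Theorem~\ref{thm:uniform}, and part (iii) shows that its constant cannot be lowered.

\begin{corollary}[Binary intra-community splits]\label{cor:intra}
Let $(p_1,p_2,q)=\rho(\bar p_1,\bar p_2,\bar q)$, where $\bar p_1>\bar p_2$ and $\bar q$ are fixed in $(0,1)$, $\rho\le1$ and $n\rho\to\infty$. Take matched pairs, depending arbitrarily on $G$, with $k=2$ and $s_1/s_2\to r\in[1,\infty)$. For each distance, $d_G(A,B_1)-d_G(A,B_2)$ converges almost surely to a positive limit depending only on $(\bar p_1,\bar p_2,\bar q,r)$.
\end{corollary}

\begin{remark}
Theorem 5 of \citet{bsm} is the case of $\rho=1$ and prespecified splits. Its van Dongen condition $p_2>q(r+r^{-1}+2)$ is not needed for positivity; the limit without that condition already appears in their proof. For multiway splits, some restriction on $\VD$ is unavoidable. If each community has more than $\eta$ internal edges, then by \eqref{eq:score} splitting either one into singletons gives the same distance $\eta/(m+1)$.
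\end{remark}

\section{Numerical illustration}
The thresholds can be evaluated in closed form. For the three-block parameters simulated by \citet{bsm}, $(p,q_{12},q_{23},q_{13})=(0.8,0.3,0.1,0.05)$, we find $J_{\mathrm{inter}}\approx0.0048$. Whole groups are ordered correctly as soon as $n\rho\to\infty$, whereas ordering all their subsets requires $n\rho$ of about $210\log n$.

In the two-block model with $p_1=2p_2\to0$, we have $J/p_2\to0.086\ldots$, and the threshold is $np_2\approx11.6\log n$. There is thus a wide range above the connectivity threshold in which the distances are metrics on the partitions being compared, but some contiguous one-step refinements are misordered. If instead $p_1,p_2\to p\in(0,1)$, then $J\sim(p_1-p_2)^2/\{8p(1-p)\}$, and the critical gap is $p_1-p_2=\{8p(1-p)\log n/n\}^{1/2}$.

\section{Conclusion}
Split awareness persists when the graph is sparse and the partitions are chosen after seeing it. The three distances share the threshold at which splits of all sizes are ordered correctly. They differ on finely fragmented partitions, where variation of information has a bias that can be computed from the block sizes. We have not determined the behavior inside the critical windows, or the exact thresholds for communities of unequal sizes.

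\newpage
\appendix
\section{Proof of Theorem \ref{thm:uniform}}
\begin{proof}
Constants $C,c>0$ may change from line to line. They are absolute in this proof, and $\nu_0$ is taken large. Put $y=a-w$. For a weight function $x$, let $x(F)$ be the weight of a set $F$ of pairs, $x[S]$ the weight of the pairs inside $S$, and $x[U,U']$ the weight of the pairs between disjoint sets $U$ and $U'$. For a non-empty set $S$, write
\[
s=|S|,\qquad r=N/s,\qquad t=t_s=s\log(\ee r).
\]
Then $t_s$ is increasing in $s$, $\max\{s,\log(\ee N)\}\le t_s\le N$, and
\begin{equation}\label{eq:basic}
2M=\nu rs,\qquad w[S]\le KM/r^2=K\nu s/(2r).
\end{equation}
Let $\Gamma=(\ee K\nu)^2$. Call $S$ \emph{small} if $r\ge\Gamma$, and \emph{large} otherwise. A partition has fewer than $\Gamma$ large blocks. We will use repeatedly that
\begin{equation}\label{eq:logs}
\nu^{-1}\log\Gamma\,\log\nu\le C\eps .
\end{equation}

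\step{Edge counts}
Bernstein's inequality gives $\Pr\{|y(F)|>\sqrt{2w(F)z}+z\}\le2\ee^{-z}$. There are at most $\binom Ns2^s\le\ee^{2t_s}$ choices of disjoint $U,U'$ with $|U\cup U'|=s$. Taking $z=5t_s$ and a union bound, with probability at least $1-N^{-2}$ all of them satisfy
\begin{equation}\label{eq:bip}
|y[U,U']|\le C\bigl(\sqrt{w[U,U']\,t_s}+t_s\bigr).
\end{equation}
With probability at least $1-2N^{-2}$ we also have $|m-M|\le C\sqrt{M\log N}$, and hence $M/2\le m+1\le2M$. We work on these events.

Call $F$ a \emph{cell on $S$} if, for some two partitions of $S$, it is the set of pairs in $S$ separated by both. We reduce cells to \eqref{eq:bip} by merging blocks at random, a device used for modularity by \citet{dinh}. Give each block of the two partitions an independent fair bit, so that each vertex of $S$ receives two bits. Let $U$ and $U'$ be the vertices receiving $00$ and $11$. A pair lies between $U$ and $U'$ with probability $1/8$ if it is in $F$, and never otherwise. So $x(F)=8\,\EE\,x[U,U']$ for every $x$, the expectation being over the bits. By \eqref{eq:bip} and Jensen's inequality,
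\begin{equation}\label{eq:cell}
|y(F)|\le C\bigl(\sqrt{w(F)\,t_s}+t_s\bigr)\le C\sqrt{NM}\qquad\text{for every cell $F$ on $S$}.
\end{equation}
In particular this bounds $|y[S]|$, by taking both partitions to consist of singletons.

Let $S_1,\ldots,S_k$ be disjoint with union $S$, and let $S'$ include each $S_i$ independently with probability $1/2$. Then $\sum_iy[S_i]=4\,\EE\,y[S']-y[S]$. Applying this separately to the sets with $y[S_i]\ge0$ and with $y[S_i]<0$ gives $\sum_i|y[S_i]|\le C\sqrt{NM}$.

Let $F_{ij}$ be the set of pairs with labels $i$ under $P$ and $j$ under $Q$. With the convention $P_0=Q_0=V$, it is a cell on $P_i\cap Q_j$. For $i,j\ge1$ we have $y(F_{ij})=y[P_i\cap Q_j]$ and $y(F_{i0})=y[P_i]-\sum_{j\ge1}y[P_i\cap Q_j]$, and similarly for $F_{0j}$. Also $y(F_{00})$ is $y[V]$ minus all the other terms. The preceding bound, applied to $P$, to $Q$ and to their common refinement, yields
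\begin{equation}\label{eq:tv}
\sum_{i,j}|y(F_{ij})|\le C\sqrt{NM}\le CM\nu^{-1/2}.
\end{equation}
Thus the tables $(\pi_{ij})$ for $a$ and $w$ are within $C\nu^{-1/2}$ in $\ell_1$. The Mirkin and van Dongen distances are $2$-Lipschitz in this norm, which proves (i).

\step{Entropy of one cell}
The function $f(z)=z\log(2\ee M/z)$ is increasing on $[0,2M]$, and
\[
0\le f(z)-f(z')\le(z-z')\log(2\ee M/z)\qquad(0\le z'\le z\le2M).
\]
For a cell $F$ on $S$, put $b=\max\{a(F),w(F)\}$ and $\Delta(F)=|y(F)|\log(2\ee M/b)$, with $\Delta(F)=0$ if $b=0$. Then $\Delta(F)$ bounds $|f(a(F))-f(w(F))|$, and it still does so if the marker weight is added to both arguments. With $M'=M/K^4$, we claim that
\begin{equation}\label{eq:one}
\Delta(F)\le|y(F)|\log(2\ee K^4)+Cs\sqrt\nu+Ct\log(1+M'/t).
\end{equation}
It suffices to bound $|y(F)|\log_+(M'/b)$ by the last two terms. If $w(F)\ge t$, then \eqref{eq:cell}, the inequality $\log_+z\le8z^{1/8}$ and \eqref{eq:basic} bound it by
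\[
Ct^{1/2}w(F)^{3/8}(M')^{1/8}\le C(tM)^{1/2}r^{-3/4}\le Cs\sqrt\nu\,r^{-1/4}\sqrt{\log(\ee r)}\le Cs\sqrt\nu .
\]
If $w(F)<t$, then $|y(F)|\le b\le Ct$ by \eqref{eq:cell}. Since $z\log(1+M'/z)$ is increasing, the quantity is then at most $Ct\log(1+M'/t)$. This proves \eqref{eq:one}.

\step{Large blocks}
Suppose for now that all small blocks of $P$ and $Q$ are singletons. Retain the cells $F_{ij}$ for which $P_i\cap Q_j\ne\varnothing$ and each of $i,j$ is zero or indexes a large block; the other cells are empty. There are $h\le(\Gamma+1)^2$ retained cells, and the sizes $|P_i\cap Q_j|$ sum to a number between $N$ and $4N$. By Jensen's inequality, the sum $t^*$ of their values of $t$ satisfies $N\le t^*\le4N\log(\ee h)\le CN\log\Gamma$. By Jensen's inequality again,
\[
\sum t\log(1+M'/t)\le t^*\log(1+hM'/t^*)\le t^*\log(1+C\nu^5)\le CM\eps,
\]
where the last step uses \eqref{eq:logs}. Summing \eqref{eq:one} and using \eqref{eq:tv} gives $\sum\Delta(F_{ij})\le CM\eps$. The same bound for the pairs $(P,P)$ and $(Q,Q)$ controls the row and column sums.

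Now $\tau_xd_x^{\VI}$ is twice the sum of $f$ over the entries of $(\tau_x\pi_{ij})$, minus the sums of $f$ over its row sums and over its column sums. Hence $|(m+1)d_G^{\VI}-(M+1)d_w^{\VI}|\le CM\eps$. Moreover $d_w^{\VI}\le2\log(N+1)$, so $|m-M|\,d_w^{\VI}\le C\sqrt{NM}$. For arbitrary $P$, let $P^\circ$ be obtained by breaking its small blocks into singletons. We have shown that, for all $P$ and $Q$,
\begin{equation}\label{eq:coarse}
|d_G^{\VI}(P^\circ,Q^\circ)-d_w^{\VI}(P^\circ,Q^\circ)|\le C\eps .
\end{equation}

\step{Small blocks}
For small $S$, put $\theta_S=\log\{r/(K\nu)\}\ge\frac12\log r$. By \eqref{eq:basic},
\[
\EE\exp(\theta_Sa[S])\le\exp(w[S]\ee^{\theta_S})\le\ee^s .
\]
Thus $\Pr(a[S]\ge12s)\le\ee^sr^{-6s}\le\ee^{-4t_s}$, and with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:sparse}
a[S]\le12s\qquad\text{for all small }S.
\end{equation}
To obtain the exact leading term, we sum over all families $\mathcal S$ of disjoint small sets:
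\[
Z=\sum_{\mathcal S}\prod_{S\in\mathcal S}\exp\{\theta_Sa[S]-(s-1)\log r-3s\}.
\]
Disjoint sets have independent edge counts, and $\binom Ns\le(\ee r)^s$. Therefore
\[
\EE Z\le\prod_{S\text{ small}}(1+r^{1-s}\ee^{-2s})\le\exp\Bigl(\sum_{s\ge1}\frac Ns\,\ee^{-s}\Bigr)\le\ee^N .
\]
With probability at least $1-\ee^{-N}$ we have $Z\le\ee^{2N}$, and then every family satisfies
\begin{equation}\label{eq:family}
\sum_{S\in\mathcal S}\theta_Sa[S]\le\sum_{S\in\mathcal S}(s-1)\log r+5N .
\end{equation}
Assume \eqref{eq:sparse} and \eqref{eq:family} from now on, and define $\Sigma_x(P)=\tau_x^{-1}\sum_{P_i\text{ small}}f(x[P_i])\ge0$.

For small $S$ and $z=a[S]$, equations \eqref{eq:basic} and \eqref{eq:sparse} give
\[
f(z)=z\theta_S+z\log(\ee K\nu^2)+z\log(s/z)\le z\theta_S+Cs\log\Gamma .
\]
If $S$ is connected, then also $f(z)\ge f(s-1)\ge(s-1)\log r$. For the population weights, $w[S]\le sr^{-1/2}$, so $f(w[S])\le2sr^{-1/2}\log r\le Cs$. Finally, the large blocks contribute at most $N\log\Gamma$ to $(m+1)\Lambda(P)$. Combining these facts with \eqref{eq:family} and \eqref{eq:logs},
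\begin{equation}\label{eq:sigma}
\Sigma_w(P)\le C\eps,\qquad \Sigma_a(P)\le\Lambda(P)+C\eps,\qquad \Sigma_a(P)\ge\Lambda(P)-C\eps,
\end{equation}
where the third inequality requires the small blocks of $P$ to be connected.

\step{Combining the two scales}
Fix arbitrary $P,Q$ and $x\in\{a,w\}$. Let $\xi$ indicate that the sampled element lies inside a small block of $P$ or of $Q$, and let $\beta=\Pr(\xi=1)$. By \eqref{eq:sparse} and $w[S]\le s$, we have $\beta\le C/\nu$. So $H(\xi)$, $\beta\log(1/\beta)$ and $\beta\log(\Gamma+1)$ are all $O(\eps)$.

Conditioning on $\xi$ changes a conditional entropy by at most $H(\xi)$. On $\{\xi=0\}$, the labels under $(P,Q)$ and under $(P^\circ,Q^\circ)$ agree. The labels under $P^\circ$ and $Q^\circ$ each take at most $\Gamma+1$ values. Writing $H_1$ for entropy given $\xi=1$, we obtain
\begin{equation}\label{eq:split}
d_x^{\VI}(P,Q)=d_x^{\VI}(P^\circ,Q^\circ)+\beta\{H_1(X\mid Y)+H_1(Y\mid X)\}+O(\eps).
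\end{equation}
The expression in braces lies between $|H_1(X)-H_1(Y)|$ and $H_1(X)+H_1(Y)$.

With $\beta_i=\Pr(X=i,\xi=1)$, we have $\beta H_1(X)=\sum_i\beta_i\log(1/\beta_i)+\beta\log\beta$. A small block has $\beta_i=x[P_i]/\tau_x$, so the small blocks contribute $\Sigma_x(P)+O(\beta)$ to the sum. The other labels number at most $\Gamma+1$ and have total mass at most $\beta$, so they contribute at most $\beta\log\{\ee(\Gamma+1)/\beta\}$. Hence
\[
\beta H_1(X)=\Sigma_x(P)+O(\eps),\qquad \beta H_1(Y)=\Sigma_x(Q)+O(\eps).
\]
Subtract \eqref{eq:split} for $w$ from \eqref{eq:split} for $a$, and use \eqref{eq:coarse} and the first bound in \eqref{eq:sigma}. This gives
\[
|\Sigma_a(P)-\Sigma_a(Q)|-C\eps\le d_G^{\VI}(P,Q)-d_w^{\VI}(P,Q)\le\Sigma_a(P)+\Sigma_a(Q)+C\eps .
\]
The other two bounds in \eqref{eq:sigma} now give (ii) and (iii).
\end{proof}

We record one more consequence of the same events. If $K$ is bounded, then for every $S$,
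\begin{equation}\label{eq:local}
|f(a[S])-f(w[S])|\le Cs(\sqrt\nu+\log N),
\end{equation}
with $C$ depending on the bound for $K$. For small $S$, this follows from $f(a[S])\le12s\log(2\ee M)$ and $f(w[S])\le Cs$. For large $S$, we have $t\le Cs\log\nu$, $M/t\le C\nu^3$ and $w[S]t\le Cs^2\nu$, so it follows from \eqref{eq:cell} and \eqref{eq:one}. The remaining proofs take place on the events of this appendix.

\section{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
\textit{Part (i).}
Here $K=O(1)$, $\Lambda(A)=O(1/\nu)$ and $m\sim N\nu/2$. The upper bound follows from Theorem~\ref{thm:uniform}(ii) and $\Lambda(B)\le N\log N/(m+1)$.

For the lower bound, note that $w_{uv}\ge c\nu/N$. By \eqref{eq:bip}, any two disjoint sets of size at least $CN\nu^{-1/4}$ are joined by an edge. We use the depth-first search argument of \citet{bks}. During the search, the stack is a path, and no edge joins a finished vertex to an unvisited one. At some moment the finished and unvisited sets have equal size, so the stack then holds $(1-o(1))N$ vertices. Cut this path into blocks of $\lfloor\log N\rfloor$ vertices, and make all leftover vertices singletons. The resulting $B$ is contiguous, and $(m+1)\Lambda(B)\sim N\log N$. Theorem~\ref{thm:uniform}(iii) completes the proof.

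\step{Part (ii)}
We adapt the swapping construction of \citet{ms20}. Let $s=N/k$. In each group, fix disjoint sets $U,U'$ of size $s/4$, and arrange the other vertices in ordered pairs $(u,v)$. Put
\[
Z_{uv}=a[\{u\},U]+a[\{v\},U']-a[\{u\},U']-a[\{v\},U].
\]
Define $B^+$ by adding $u$ to $U$ and $v$ to $U'$ when $Z_{uv}\ge0$, and the other way round otherwise. Define $B^-$ by reversing every choice. Both partitions bisect every group.

An edge between two added vertices is cut in $B^+$ exactly when it is cut in $B^-$. Hence $B^+$ has $\sum|Z_{uv}|$ more uncut edges than $B^-$. The $N/4$ variables $Z_{uv}$ are independent and centered, with variance $sp(1-p)\ge\nu/2$. The central limit theorem gives $\Pr(|Z_{uv}|\ge\sqrt\nu/2)\ge c$, so $\sum|Z_{uv}|\ge cN\sqrt\nu$ with high probability. Let $\beta^\pm$ be the numbers of uncut edges divided by $m+1$. Then
\[
\beta^+-\beta^-\ge c\nu^{-1/2},\qquad \beta^\pm=1/2+O(\nu^{-1/2}),
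\]
the second relation by \eqref{eq:tv}.

Let $P$ consist of singletons. By \eqref{eq:tv}, label $0$ is the heaviest label of $B^\pm$, so $d_G^{\MK}(P,B^\pm)=d_G^{\VD}(P,B^\pm)=\beta^\pm$. Also
\[
d_G^{\VI}(P,B^\pm)=H(\beta^\pm,1-\beta^\pm)+\beta^\pm\{\log(2k)-D^\pm\},
\]
where $D^\pm$ is the Kullback--Leibler divergence from uniformity of the distribution of uncut edges over the $2k$ blocks. The first term is $\log2-O(1/\nu)$. All blocks have the same $w$-weight, so bounding $D^\pm$ by the chi-squared divergence gives $D^\pm\le CkM^{-2}\sum_iy[B_i^\pm]^2$. Bernstein's inequality and a union bound over the $2^s$ subsets $S$ of a group give $\EE\max_Sy[S]^2\le Cs^2\nu$. Hence $D^\pm=O_P(1/\nu)$, and with high probability
\[
d_G^{\VI}(P,B^+)-d_G^{\VI}(P,B^-)\ge c\nu^{-1/2}\log(2k).
\]
By symmetry $d_w(P,B^+)=d_w(P,B^-)$ for each distance, so one of $B^\pm$ has the stated error. Finally, $\Lambda(P)=0$ and $\Lambda(B^\pm)\le C\log(2k)/\nu=o(\eps)$.
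\end{proof}

\section{Proof of Theorem \ref{thm:inter}}
We use the following case of the inequality of \citet{finner}. If events $\mathcal A_v$ are determined by independent variables, each of which affects at most two of the events, then $\Pr(\bigcap_v\mathcal A_v)\le\prod_v\Pr(\mathcal A_v)^{1/2}$. An edge affects two degrees. So if each of $n$ vertices has its degree in a given set with probability at least $n^{-1+c}$, then
\begin{equation}\label{eq:finner}
\Pr(\text{none of them does})\le\exp(-n^c/2).
\end{equation}

\begin{proof}
Constants may now depend on the fixed model parameters. We have $K=O(1)$, $\nu\asymp N\rho$ and $\Lambda(B_S)=O(1/\nu)$. By Theorem~\ref{thm:uniform} and the Borel--Cantelli lemma, for each distance,
\begin{equation}\label{eq:bin}
\max_S|d_G(A,B_S)-d_w(A,B_S)|\to0\qquad\text{almost surely}.
\end{equation}

\step{Part (i)}
Moving $o(N)$ vertices changes each population weight by $o(M)$. In \eqref{eq:score} we have $\eta=1$, and $\Psi(z_0,1)$ and $\Phi(z_0,1)$ are $O(\log M)$. The limits follow from \eqref{eq:bin} and the continuity of $\Psi$ and $\Phi$.

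\step{Part (ii), sets of linear size}
Fix $\theta>0$, and let $|S|=|T|=un$ with $u\in[\theta,1]$. In units of $n^2\rho$, and up to $O(1/n)$, the population weight inside either set is $W=pu^2/2$, and the cut weights are
\[
C_S=pu(1-u)+u(q_{12}+q_{13})>C_T=pu(1-u)+u(q_{23}+q_{13}).
\]
The total weight is $3p/2+q_{12}+q_{23}+q_{13}$. The profiles are therefore $(C_S,W,C_T+\Omega)$ and $(C_T,W,C_S+\Omega)$, where
\[
\Omega=p(3-4u+3u^2)/2+(1-u)(q_{12}+q_{23})+(1-2u)q_{13}.
\]
This expression is affine in $q_{13}$. It is positive at $q_{13}=0$, and at least $p(1-u)(5-3u)/2\ge0$ at $q_{13}=p$. So $\Omega>0$, and both $C_S$ and $C_T+\Omega$ lie strictly between $C_T$ and $C_S+\Omega$. By strict concavity, the first profile has the larger entropy. It also has the smaller maximum, because $C_S+\Omega$ includes the weight inside $g_1$ and $g_2$ and so is at least $p>W$. By compactness, all three population differences are bounded away from zero for $u\in[\theta,1]$. Now apply \eqref{eq:bin}.

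\step{Part (ii), the remaining sets}
Choose $\alpha_3<\ell_-<\ell<\ell_+<\alpha_1$ so close to $\ell$ that $n\rho I_1(\ell_+)$ and $n\rho I_3(\ell_-)$ eventually exceed $(1+c)\log n$. By the Chernoff bound and a union bound, with high probability all degrees in $g_1$ are at least $\ell_+n\rho$, and all degrees in $g_3$ are at most $\ell_-n\rho$.

Let $|S|=|T|=s\le\theta n$. Write $b_S=a[S,V\setminus S]$, and let $h_S=a[S]+b_S$ count the edges meeting $S$; define $b_T,h_T$ likewise. For large $n$, equations \eqref{eq:cell} and \eqref{eq:sparse} give $a[S]\le C\theta sn\rho$ and $h_S\le C\theta m$, with $C$ independent of $\theta$. Since $b_S\ge\ell_+sn\rho-2a[S]$, for small $\theta$ we get
\[
h_S\ge b_S\ge\ell sn\rho>\ell_-sn\rho\ge h_T\ge b_T .
\]
By \eqref{eq:score}, the Mirkin score is $b_S$ and the van Dongen score is $h_S+\min(b_S,1)$, so both orderings follow. The variation of information score is
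\[
\Psi(h_S,m-h_S)+\Psi(a[S],b_S)+\Psi(b_S,1).
\]
The derivative of $\Psi(h,m-h)$ is $\log\{(m-h)/h\}$. On passing from $T$ to $S$, the first term therefore gains at least $(\ell-\ell_-)sn\rho\log(c/\theta)$. The second loses at most $h_T\log2\le\ell_-sn\rho\log2$, and the third does not decrease. The gain exceeds the loss once $\theta$ is small.

\step{Part (iii)}
Now choose $\ell_-<\ell<\ell_+$ so that $n\rho I_1(\ell_-)$ and $n\rho I_3(\ell_+)$ are eventually below $(1-2c)\log n$. A sum of independent Bernoulli variables is within total variation distance $\sum\pi_i^2$ of the Poisson law with the same mean, where the $\pi_i$ are the success probabilities \citep{lecam}. For a degree, this error is $O(\log^2n/n)$. By Stirling's formula, a vertex of $g_1$ thus has degree $\lfloor\ell_-n\rho\rfloor$ with probability at least
\[
\exp[-n\rho\{I_1(\ell_-)+o(1)\}]-O(\log^2n/n)\ge n^{-1+c}.
\]
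The same bound holds for a vertex of $g_3$ and the degree $\lfloor\ell_+n\rho\rfloor$. By \eqref{eq:finner}, both kinds of vertex exist with high probability; take them as $S$ and $T$. Detaching a vertex of degree $b$ gives the profile $(b,0,m-b)$, and all three scores in \eqref{eq:score} increase strictly for $b\le m/2$. So the order is reversed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inter}]
Up to a common factor,
\[
\mu^{(1)}=(q_{12}+q_{13},\,p/2,\,p+q_{23}),\qquad \mu^{(3)}=(q_{23}+q_{13},\,p/2,\,p+q_{12}).
\]
The Mirkin claim is immediate. The outer coordinates have the same sum in both vectors, and the middle coordinate is never the largest. The $\VI$ and $\VD$ limits are therefore strictly decreasing in the absolute difference of the outer coordinates. That difference is $|(p-q_{13})-(q_{12}-q_{23})|$ for $\mu^{(1)}$ and $|(p-q_{13})+(q_{12}-q_{23})|$ for $\mu^{(3)}$. Comparing squares gives the claim.
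\end{proof}

\section{Proof of Theorem \ref{thm:intra}}
\begin{proof}
Constants may depend on $\delta$. Put $\gamma=(p_1-p_2)/p_1$. Then $K=O(1)$, $\nu\asymp np_1$ and $M\asymp n^2p_1$. On $[p_2,p_1]$, the second derivative of $D(z\|p_j)$ in $z$ is $1/\{z(1-z)\}\asymp1/p_1$. Hence $J\asymp(p_j-p_*)^2/p_1$ for both $j$, and so
\begin{equation}\label{eq:chern}
|p_j-p_*|\asymp\gamma p_1,\qquad J\asymp\gamma^2p_1,\qquad
\omega_j:=\log\frac{p_j(1-p_*)}{p_*(1-p_j)}=O(\gamma).
\end{equation}
For a matched pair, let $u=n-s_1$, and let $\kappa=\frac12\sum_is_i(n-s_i)$ be the number of newly separated pairs. Then $nu/2\le\kappa\le nu$.

\step{Part (i)}
Here $\kappa\ge\delta n^2/2$. The population profile of $B_j$ is $p_jv$, where $v=(\kappa,\binom{s_1}2,\ldots,\binom{s_k}2)$, and $\eta=qn^2+1$. By \eqref{eq:score} and monotonicity, $(M+1)\{d_w(A,B_1)-d_w(A,B_2)\}$ is at least
\[
(p_1-p_2)\kappa,\qquad
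(p_1-p_2)\kappa\log\Bigl(1+\frac{\eta}{p_1\kappa}\Bigr),\qquad
(p_1-p_2)\min\Bigl\{\kappa,\binom{s_1}2\Bigr\}
\]
for $\MK$, $\VI$ and $\VD$, respectively. The second bound comes from $\Psi(p_j\kappa,\eta)$, and the third from $p_j\Phi(v)$. For admissible pairs, the population difference is thus at least $c\gamma$.

By Theorem~\ref{thm:uniform}, the observed difference is at least $c\gamma-C\nu^{-1/2}$. This is immediate for $\MK$ and $\VD$. For $\VI$ with connected $S_i$, apply part (iii) of that theorem to $(A,B_1)$ and part (ii) to $(A,B_2)$, and use $\Lambda(B_1)=\Lambda(B_2)$ and $\Lambda(A)=O(1/\nu)$. For $\VI$ with $k\le1/\delta$, all the fragmentation indices are $O(1/\nu)$, and part (ii) suffices. The hypothesis makes $\gamma^2\nu$ as large as we wish, which ensures both $\nu\ge\nu_0$ and $C\nu^{-1/2}\le c\gamma/2$.

\step{Part (ii), cut bounds}
By \eqref{eq:chern}, $\gamma^2\nu\ge c\log n$. Consequently
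\begin{equation}\label{eq:signal}
\gamma\sqrt\nu\to\infty,\qquad \sqrt\nu+\log n\le C\gamma\nu .
\end{equation}
For any fixed $\theta\le\delta$, part (i) with $\theta$ in place of $\delta$ handles all admissible pairs with $u\ge\theta n$. It remains to treat $u<\theta n$. We choose $\theta$ last, and the constants below do not depend on it.

Put $p_+=p_*+\zeta\gamma p_1$. By convexity and \eqref{eq:chern}, $D(p_+\|p_1)\ge J-\omega_1\zeta\gamma p_1\ge(1-C\zeta)J$. Fix $\zeta,c_0>0$ so small that, for large $n$, we have $p_+<p_1$ and $nJ\ge nD(p_+\|p_1)\ge(1+c_0)\log n$. Consider the inequalities
\begin{equation}\label{eq:cuts}
a[S,L\setminus S]\ge p_+|S|(n-|S|),\qquad a[T,R\setminus T]\le p_*|T|(n-|T|).
\end{equation}
By the binomial Chernoff bound, the probability that one of them fails for some $S\subseteq L$ or $T\subseteq R$ is at most
\[
2\sum_{1\le s\le n/2}\binom ns n^{-(1+c_0)s(1-s/n)} .
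\]
For a small $c_1>0$, the terms with $s\le c_1n$ are at most $n^{-c_0s/2}$, and the others sum to at most $2^nn^{-c_1n/2}$. So \eqref{eq:cuts} holds for all $S,T$ with high probability.

Let $z$ and $z'$ be the observed profiles of $B_1$ and $B_2$. Summing \eqref{eq:cuts} over the pieces gives
\[
z_0\ge p_+\kappa>p_*\kappa\ge z_0' .
\]
This settles the Mirkin distance. It also orders the terms of \eqref{eq:score} that involve $\eta$, so we need only show $\Phi(z)>\Phi(z')$ and $\Psi(z)>\Psi(z')$.

\step{Part (ii), van Dongen distance}
For small $\theta$, \eqref{eq:cell} shows that $S_1$ and $T_1$ contain more than half of the edges of their communities. Hence $\Phi(z)$ counts the edges of $L$ that meet $U=L\setminus S_1$, that is,
\[
\Phi(z)=\frac12\Bigl(a[U,S_1]+\sum_{v\in U}a[\{v\},L\setminus\{v\}]\Bigr).
\]
The same formula holds in $R$, and \eqref{eq:cuts} orders the two sums strictly, term by term.

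\step{Part (ii), variation of information}
We have $w[S_1]-w[T_1]\ge c\gamma M$. By \eqref{eq:cell} and \eqref{eq:signal}, it follows that $z_1\ge z_1'\ge cp_1n^2$. Let $\bar z_i=\min(z_i,z_i')$ for $1\le i\le k$. The derivative of $\Psi(\,\cdot\,,\bar z)$ on $[p_*\kappa,p_+\kappa]$ is at least $\log\{z_1'/(p_1\kappa)\}\ge\log(c/\theta)$. Therefore
\begin{equation}\label{eq:gain}
\Psi(z)\ge\Psi(p_+\kappa,\bar z)\ge\Psi(p_*\kappa,\bar z)+c\zeta\gamma\nu u\log(c/\theta).
\end{equation}
In the other direction, raise the coordinates of $(p_*\kappa,\bar z)$ one at a time to reach $(p_*\kappa,z_1',\ldots,z_k')$. The sum of the coordinates stays below $m+p_1\kappa\le2M$, so each partial derivative of $\Psi$ is at most the derivative of $f$ at that coordinate. Thus
\[
\Psi(z')\le\Psi(p_*\kappa,\bar z)+\sum_{i\ge2}\{f(z_i')-f(\bar z_i)\}.
\]
Since $f$ is increasing and $w[T_i]\le w[S_i]$, the $i$th summand is at most
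\[
|f(a[T_i])-f(w[T_i])|+|f(a[S_i])-f(w[S_i])|\le Cs_i\gamma\nu,
\]
by \eqref{eq:local} and \eqref{eq:signal}. Hence $\Psi(z')\le\Psi(p_*\kappa,\bar z)+C\gamma\nu u$. Comparing with \eqref{eq:gain} and taking $\theta$ small gives $\Psi(z)>\Psi(z')$.

\step{Part (iii)}
Now $\gamma^2\nu=O(\log n)$. Let $b=(n-1)p_*$ and $\sigma^2=b(1-p_*)\asymp\nu$. By the central limit theorem, the law $\mathrm{Bin}(n-1,p_*)$ gives probability at least $c$ to each of
\[
\mathcal W_1=[b-2\sigma,\,b-\sigma],\qquad \mathcal W_2=[b,\,b+\sigma].
\]
The likelihood ratio of $\mathrm{Bin}(n-1,p_j)$ to this law at the point $i$ is $\exp\{-(n-1)J+\omega_j(i-b)\}$. On $\mathcal W_j$ it is at least $\exp\{-nJ-O(\sqrt{\log n})\}$. So $\mathrm{Bin}(n-1,p_j)$ gives probability at least $n^{-1+c_0}$ to $\mathcal W_j$, for some $c_0>0$. By \eqref{eq:finner}, with high probability some vertex of $L$ has internal degree $z_0\in\mathcal W_1$, and some vertex of $R$ has internal degree $z_0'\in\mathcal W_2$. Let $B_1$ and $B_2$ detach these vertices.

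Then $z_0'-z_0\ge\sigma$ and $z_0,z_0'\asymp\nu$. By \eqref{eq:cell}, the remaining edge counts satisfy $z_1,z_1'\asymp n\nu$ and
\[
|z_1-z_1'|\le Cn(\gamma\nu+\sqrt\nu)\le Cn\sqrt{\nu\log n}.
\]
The Mirkin score $z_0$ and the van Dongen score $z_0+\min(z_0,\eta)$ are strictly smaller for $B_1$ than for $B_2$. On the rectangle spanned by $(z_0,z_1)$ and $(z_0',z_1')$, the two partial derivatives of $\Psi$ are $\log n+O(1)$ and $O(1/n)$. Hence, for large $n$,
\[
\Psi(z_0',z_1')-\Psi(z_0,z_1)\ge c\sqrt\nu\log n-C\sqrt{\nu\log n}>0 .
\]
As $\Psi(z_0',\eta)\ge\Psi(z_0,\eta)$, variation of information is reversed as well.

Finally, a binomial random graph on $n$ vertices with edge probability $p$ is $2$-connected with high probability when $np-\log n-\log\log n\to\infty$ \citep{er}. If $\liminf np_2/\log n>1$, this applies to both communities, so $A$, $B_1$ and $B_2$ are contiguous.
\end{proof}

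\begin{proof}[Proof of Corollary \ref{cor:intra}]
The partitions have at most three blocks. By Theorem~\ref{thm:uniform} and the Borel--Cantelli lemma, we may replace $d_G$ by $d_w$ with an error that tends to zero almost surely. By \eqref{eq:score} and homogeneity, the population difference converges to a limit depending only on $(\bar p_1,\bar p_2,\bar q,r)$. For a sufficiently small $\delta$, the population bound in the proof of Theorem~\ref{thm:intra}(i) applies and shows that this limit is positive.
\end{proof}

\end{document}
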